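# A feasible superlinearly convergent method for mixed complementarity problems without semismoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible Newton method of Sun, Womersley and Qi for box-constrained equations and mixed complementarity problems (MCPs) converges superlinearly under semismoothness and BD-regularity. We give a feasible method for locally Lipschitz equations that needs neither. If an accumulation point is a solution at which the residual is directionally differentiable and a local error bound holds, then the whole sequence converges to it Q-superlinearly. The solution need not be isolated. On average, an iteration takes at most two linear systems of order $n$ and $O(n^2)$ residual values, apart from a safeguarding grid search that is called only finitely often. Projected gradient steps can replace the search when the solution is isolated and the merit function is smooth.

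With the search, convergence remains R-superlinear when directional differentiability is weakened to homogeneity on average over scales. We also obtain global Q-superlinear convergence for almost every constant perturbation of any Lipschitz MCP on a bounded box. Lipschitz continuity and regularity alone do not allow any deterministic method to converge superlinearly in the number of evaluations. The rates proved are asymptotic.

**Key words.** mixed complementarity problems – Lipschitz equations – directional differentiability – error bound – superlinear convergence

## 1. Introduction

We study the constrained system

$$H(x)=0,\qquad x\in X:=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $-\infty\le l_i<u_i\le+\infty$ and $H:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz continuous. Let $S$ be its solution set, and write

$$f(x)=\|H(x)\|,\qquad \theta(x)=\tfrac12 f(x)^2 .$$

The MCP, which asks for $x\in X$ with

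$$F(x)^T(y-x)\ge0\quad\forall\,y\in X,\tag{1.2}$$

can be put in the form (1.1); see Section 5.

Sun, Womersley and Qi [24] proposed a feasible method for (1.1) under two hypotheses:

(H1) $H$ is semismooth;

(H2) $\theta$ is continuously differentiable.

They proved that every accumulation point is stationary for $\min_X\theta$. If an accumulation point $x^*$ is a BD-regular solution, then the sequence converges to it Q-superlinearly, and Q-quadratically under strong semismoothness [24, Theorems 4.1 and 4.2].

The rate comes from the estimate

$$H(x)-V(x-x^*)=o(\|x-x^*\|),\qquad V\in\partial H(x),\quad x\to x^*,\tag{1.3}$$

where $\partial H$ is Clarke's generalized Jacobian [5]. Without (1.3), Jacobians near $x^*$ can be misleading. The first example below is a variant of one due to Kummer [16].

**Example 1.1** Let $\psi$ be the odd continuous function with slope $1$ on $(1,\infty)$, slope $2/3$ on $(\frac1{j+1},\frac1j)$ for odd $j$, and slope $4/3$ on these intervals for even $j$. Then $\psi(t)=t+O(t^2)$, and $\psi$ is BD-regular. Every B-Jacobian near $0$ equals $2/3$ or $4/3$. Hence each Newton step multiplies the error by $\frac12+o(1)$ or $\frac14+o(1)$.

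**Example 1.2** Let $X=\mathbb R^2$ and $H(x)=(\psi(x_2-|x_1|),0)$. This map is directionally differentiable and satisfies $\operatorname{dist}(x,S)\le\frac32f(x)$. No solution is isolated, $H$ is not semismooth at any solution, and $H$ is not differentiable at the origin.

Later work has weakened the assumptions of [24] in several ways.

- Gowda [13] dropped directional differentiability but kept (1.3). The semismooth* method [11] extends such estimates to set-valued maps; see also [4].
- Error bounds replace regularity in [15, 17] for smooth data and in [7, 10] for piecewise smooth data. These methods still rely on accurate linearizations at the iterates.
- The closest work is that of Charisopoulos and Davis [3]. They collect up to $n$ linearizations of $f$ and obtain superlinear convergence under an error bound. They assume semismoothness at an isolated solution, and a stronger version, uniform along $S$, at a nonisolated one.
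- Among methods without Jacobians, the superlinear result for Broyden's method in [14] assumes a strong derivative at the solution. The secant methods of [20] treat one variable and special composite maps.

To our knowledge, superlinear convergence has not been established for general Lipschitz equations that are only directionally differentiable at the solution.

We prove such a result. It involves the following conditions at $x^*\in S$:

(C1) $f$ is directionally differentiable at $x^*$ along the smallest face of $X$ containing $x^*$;

(C2) $\operatorname{dist}(x,S)\le\kappa f(x)$ for some $\kappa>0$ and all $x\in X$ near $x^*$;

(C2′) $\|x-x^*\|\le\kappa f(x)$ for some $\kappa>0$ and all $x\in X$ near $x^*$.

Condition (C2′) says that (C2) holds and $x^*$ is isolated. Semismoothness and BD-regularity imply (C1) and (C2′). Both examples satisfy (C1) and (C2).

Theorem 4.2 gives Q-superlinear convergence to an accumulation point satisfying (C1) and (C2), with a grid search as safeguard. With a projected gradient safeguard, it requires (H2), (C1) and (C2′). An optional Newton step preserves the quadratic rate of [24] under the assumptions made there. The price is $O(n^2)$ values of $f$ per iteration in place of one Jacobian.

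The idea is to take measurements away from the iterate. Under (C1), $f$ is close to a cone with apex $x^*$. Far out along almost any ray, a Lipschitz cone is nearly affine. Thus, for a suitable long vector $p$, the quantity

$$2f(x+rp)-f(x+2rp),\qquad r=f(x),$$

is nearly a linear function of $x-x^*$. The right rays and distances are unknown, and the algorithm has to find them at a bounded average cost.

Several ingredients are borrowed. The use of $n$ linear measurements follows [3], and the appeal to points of differentiability recalls gradient sampling [2]. Residual-sized increments go back to Steffensen, and the difference above is a Richardson extrapolation. Active bounds are identified as in [8]. Keeping a candidate until it fails is identification by enumeration [12].

Section 2 collects facts about homogeneous functions. Section 3 analyzes the trial step, and Section 4 contains the algorithm and its convergence theory. Section 5 treats MCPs and proves a lower bound. Section 6 concludes.

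## 2. Properties of homogeneous functions

We first recall what is needed from the semismooth theory. The B-Jacobian $\partial_BH(x)$ consists of the limits of Jacobians at points tending to $x$. The map $H$ is *BD-regular* at $x$ if all these limits are nonsingular. Semismoothness at $x^*\in S$ amounts to directional differentiability together with (1.3) [22]. Strong semismoothness replaces the right side of (1.3) by $O(\|x-x^*\|^2)$.

**Lemma 2.1** [21, Lemma 2.6], [19, Proposition 3] *Let $H$ be semismooth and BD-regular at $x^*\in S$. Then the matrices in $\partial_BH(x)$ have uniformly bounded inverses for $x$ near $x^*$, and (C2′) holds.*

Let $\mathcal A_L$ be the set of $L$-Lipschitz functions $a:\mathbb R^n\to\mathbb R$ with $a(th)=ta(h)$ for $t\ge0$. By the Arzelà–Ascoli theorem, $\mathcal A_L$ is compact in the maximum norm on the unit ball.

**Lemma 2.2** *For each $a\in\mathcal A_L$ there are points $d^1,\dots,d^n$ at which $a$ is differentiable, and a constant $C$, such that the matrix $G$ with rows $\nabla a(d^j)^T$ satisfies*

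$$|a(h)|\le C\|Gh\|\qquad\forall\,h\in\mathbb R^n.$$

*Proof.* By Rademacher's theorem, $a$ is differentiable almost everywhere. Choose $d^1,\dots,d^n$ so that their gradients span the linear hull of all gradients of $a$.

If $Gh=0$, then $\nabla a(w)^Th=0$ for almost every $w$. By Fubini's theorem, $a$ is constant on almost every line parallel to $h$. By continuity it is constant on all of them, so $a(h)=a(0)=0$.

Thus $a$ vanishes on $\ker G$, and $|a(h)|\le L\operatorname{dist}(h,\ker G)\le C\|Gh\|$. □

Now fix $x^*\in S$, and let $L>0$ be a Lipschitz constant of $f$ near $x^*$. Let $P$ be the orthogonal projector onto the coordinates with $l_i<x_i^*<u_i$. Choose $t_0>0$ so small that $x^*+Ph\in X$ for $\|h\|\le t_0$ and

$$g(h):=f(x^*+Ph)$$

is $L$-Lipschitz on this ball. Condition (C1) means that $g$ is directionally differentiable at $0$. For a Lipschitz function on $\mathbb R^n$, this is equivalent [23] to

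$$g(h)=a(h)+o(\|h\|)\quad\text{for some }a\in\mathcal A_L.\tag{2.1}$$

To go beyond (C1), we measure the lack of homogeneity at scale $t\le t_0$ by

$$\beta(t)=t^{-1}\sup\{|g(\lambda h)-\lambda g(h)| : \|h\|\le t,\ 0\le\lambda\le1\}.$$

We then consider the condition

(C3) $\displaystyle\lim_{N\to\infty}\frac1N\sum_{j=1}^N\beta(2^{-j}t_0)=0.$

**Lemma 2.3**

*(i) For each $t\in(0,t_0]$ there is $a_t\in\mathcal A_{3L}$ with $|g(h)-a_t(h)|\le t\beta(t)$ for $\|h\|\le t$.*

*(ii) Each of (C1) and (1.3) implies $\beta(t)\to0$ as $t\to0$, and hence (C3).*

*Proof.* (i) Put $a_t(h)=\|h\|\,g(th/\|h\|)/t$ and $a_t(0)=0$. The estimate follows from the definition of $\beta$ with $\lambda=\|h\|/t$. The Lipschitz bound follows from $|g(h)|\le L\|h\|$ and

$$\|h\|\,\Big\|\frac h{\|h\|}-\frac{h'}{\|h'\|}\Big\|\le2\|h-h'\|.$$

(ii) Under (C1), use (2.1). Under (1.3), let $\xi(\lambda)=H(x^*+\lambda Ph)$ with $\|h\|\le t$. Clarke's mean value theorem [5, Proposition 2.6.5] and the upper semicontinuity of $\partial H$ give $\xi'(\lambda)\in\partial H(x^*+\lambda Ph)Ph$ for almost every $\lambda$. Hence

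$$\|\lambda\xi'(\lambda)-\xi(\lambda)\|\le\omega(t)\lambda t,$$

where $\omega(t)\to0$. Integrating the derivative of $\xi(\lambda)/\lambda$ yields

$$\|\xi(\lambda)-\lambda\xi(1)\|\le\lambda\log(1/\lambda)\,\omega(t)t\le\omega(t)t.$$

Therefore $\beta(t)\le\omega(t)$. □

## 3. Properties of the trial step

A *parameter* is a tuple $\pi=(p^1,\dots,p^n,\mu)$ with $p^j\in\mathbb Q^n$ and rational $\mu>0$. Fix an enumeration $\pi_0,\pi_1,\dots$ of all parameters. Let $e^1,\dots,e^n$ be the unit vectors. For a function $\varphi:\mathbb R^n\to\mathbb R$, define

$$b_j=2\varphi(p^j)-\varphi(2p^j),\qquad M_{jm}=\varphi(p^j+e^m)-\varphi(p^j),\tag{3.1}$$

and let $s(\varphi,\pi)$ be the solution of the Levenberg–Marquardt system

$$(M^TM+\mu I)s=-M^Tb.\tag{3.2}$$

The next lemma shows that this step nearly finds a zero of a translated cone, even from inexact values.

**Lemma 3.1** *Let $L,B,\varepsilon>0$. There are a finite set $\mathcal P$ of parameters and numbers $R\ge B+\varepsilon$ and $\gamma>0$ with the following property. For each $a\in\mathcal A_L$ there is $\pi\in\mathcal P$ such that, whenever $\|z\|\le B$ and*

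$$|\varphi(w)-a(z+w)|\le\gamma\qquad\forall\,\|w\|\le R,\tag{3.3}$$

*the vector $s=s(\varphi,\pi)$ satisfies $\|s\|\le\|z\|+\varepsilon$ and $\varphi(s)\le\varepsilon$.*

*Proof.* First fix $a$, and take $d^j$, $G$ and $C$ from Lemma 2.2. Choose a rational $\mu>0$ with $CB\sqrt\mu\le\varepsilon/2$. For $\|z\|\le B$, put

$$s^0=-(G^TG+\mu I)^{-1}G^TGz.$$

The singular value decomposition of $G$ gives $\|s^0\|\le\|z\|$ and $\|G(z+s^0)\|\le\frac12\sqrt\mu\|z\|$. Hence

$$|a(z+s^0)|\le\varepsilon/4.\tag{3.4}$$

The solution of (3.2) is uniformly continuous in $(M,b)$ on bounded sets. So there is $\eta\in(0,\varepsilon/4]$, independent of $z$, such that the inequalities

$$|b_j-(Gz)_j|\le10\eta,\qquad|M_{jm}-G_{jm}|\le6\eta\qquad\forall\,j,m\tag{3.5}$$

imply $\|s-s^0\|\le\varepsilon/(4L+4)$.

By homogeneity and differentiability at $d^j$,

$$a(\rho d^j+w)=\rho\,a(d^j+w/\rho)=\rho\,a(d^j)+(Gw)_j+o(1)$$

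as $\rho\to\infty$, uniformly for $\|w\|\le B+1$. Fix $\rho$ so that the remainder is at most $\eta$ in modulus for both $\rho$ and $2\rho$, and for all $j$. Choose rational $p^j$ with $\|p^j-\rho d^j\|\le\eta/L$. Set $\gamma=\eta$, and take $R\ge B+\varepsilon$ with $R\ge2\|p^j\|+1$ for all $j$. Then (3.3) gives

$$\begin{aligned}
|\varphi(p^j)-\rho a(d^j)-(Gz)_j|&\le3\eta,\\
|\varphi(2p^j)-2\rho a(d^j)-(Gz)_j|&\le4\eta,\\
|\varphi(p^j+e^m)-\rho a(d^j)-(Gz)_j-G_{jm}|&\le3\eta.
\end{aligned}$$

These inequalities imply (3.5). Thus $\|s\|\le\|z\|+\varepsilon\le R$. By (3.3) and (3.4),

$$\varphi(s)\le|a(z+s^0)|+L\|s-s^0\|+\gamma\le\varepsilon.$$

It remains to make the choices uniform in $a$. Suppose that $a'$ is within $\gamma/(2B+2R)$ of $a$ on the unit ball. By homogeneity, $|a'(z+w)-a(z+w)|\le\gamma/2$ for the $z$ and $w$ in (3.3). So $(\pi,R,\gamma/2)$ serves for $a'$. Finitely many such neighborhoods cover $\mathcal A_L$. Take their parameters, the largest radius and the smallest tolerance. □

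We now define the trial point at $x\in X$ with $r=f(x)>0$. Form $\hat x$ from $x$ by moving each coordinate within $\sqrt r$ of a bound to that bound, choosing the lower bound if both qualify. Let $P_x$ project onto the remaining coordinates. With $\Pi_X$ the projection onto $X$, put

$$\varphi_x(w)=\frac1r f\big(\Pi_X[\hat x+rP_xw]\big),\qquad T(x,\pi)=\Pi_X\big[\hat x+rP_x\,s(\varphi_x,\pi)\big].$$

Computing $T(x,\pi)$ and its residual takes one linear system of order $n$ and $n(n+2)+1$ values of $f$, all at feasible points.

**Theorem 3.1** *Let $x^*\in S$ and $B,\varepsilon>0$. There are an integer $N$ and positive numbers $R,\gamma,\bar r$ with the following property. For each $a\in\mathcal A_{3L}$ there is an index $j(a)\le N$ such that, if $x\in X$ and $r=f(x)$ satisfy*

$$0<r\le\bar r,\qquad\|x-x^*\|\le Br,\qquad|g(h)-a(h)|\le\gamma r\quad\forall\,\|h\|\le Rr,\tag{3.6}$$

*then $y=T(x,\pi_{j(a)})$ satisfies*

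$$f(y)\le\varepsilon r,\qquad\|y-x\|\le\|x-x^*\|+\varepsilon r.\tag{3.7}$$

*Proof.* Apply Lemma 3.1 with $3L$ in place of $L$. Let $N$ be the largest index of a parameter in $\mathcal P$. Call the resulting radius $R'$, and put $R=R'+B$.

Take $\bar r$ so small that $R\bar r\le t_0$ and $B\bar r\le\sqrt{\bar r}$, and that $2\sqrt{\bar r}$ is less than every positive distance from a coordinate $x_i^*$ to one of its bounds. Then $P_x=P$ and $\hat x=x^*+P(x-x^*)$.

Put $z=P(x-x^*)/r$, so that $\|z\|\le B$. For $\|w\|\le R'$ the projection in $\varphi_x(w)$ is inactive, and

$$\varphi_x(w)=g(r(z+w))/r.$$

Thus (3.6) gives (3.3). Lemma 3.1 yields $\|s\|\le\|z\|+\varepsilon\le R'$ and $f(y)=r\varphi_x(s)\le\varepsilon r$. Finally,

$$\|y-x\|^2=\|(I-P)(x-x^*)\|^2+r^2\|Ps\|^2\le(\|x-x^*\|+\varepsilon r)^2.\qquad\square$$

## 4. The algorithm and its convergence analysis

The algorithm has levels $i=1,2,\dots$, and level $i$ demands a reduction of the residual by the factor $4^{-i-1}$. Each level keeps its own parameter until that parameter fails.

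Let $v(c)$ be the exponent of $2$ in the positive integer $c$. Among any $2^{N+1}$ consecutive positive integers, $v$ takes each of the values $0,\dots,N$.

There are two versions. Writing $r_k=f(x^k)$, they use the step bounds

$$\Delta_{k,i}=\begin{cases}2^i\Lambda_kr_k&\text{in the search version,}\\ \sqrt{r_k}&\text{in the gradient version.}\end{cases}$$

The gradient version assumes (H2).

**Algorithm 4.1**

**Step 0.** Choose $x^0\in X$ and $\rho,\sigma\in(0,1)$. Set $k=0$, $i_{-1}=0$, $\Lambda_0=1$, and $c_i=1$ for all $i\ge1$.

**Step 1.** Stop if $r_k=0$. In the gradient version, also stop if $x^k$ is stationary for $\min_X\theta$.

**Step 2.** For $i=i_{k-1}+1,\ i_{k-1},\ \dots,\ 1$, compute $y=T(x^k,\pi_{v(c_i)})$ and test

$$f(y)\le4^{-i-1}r_k,\qquad\|y-x^k\|\le\Delta_{k,i}.\tag{4.1}$$

If (4.1) holds, set $i_k=i$ and $x^{k+1}=y$, and go to Step 4. Otherwise level $i$ *fails*: increase $c_i$ by one and continue the loop.

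**Step 3.** Set $i_k=0$ and apply the safeguard.

- *Search version.* For $\nu=1,2,\dots$, examine the points $\Pi_X[x^k+r_kz/\nu]$ with $z\in\mathbb Z^n$ and $\|z\|_\infty\le\nu^2$. Let $x^{k+1}$ be the first one with $f(x^{k+1})\le r_k/4$.
- *Gradient version.* Let $x^{k+1}=\Pi_X[x^k-\lambda\nabla\theta(x^k)]$, where $\lambda$ is the largest of $1,\rho,\rho^2,\dots$ such that
$$\theta(x^{k+1})\le\theta(x^k)+\sigma\nabla\theta(x^k)^T(x^{k+1}-x^k).$$

**Step 4.** Set $\Lambda_{k+1}=\Lambda_k+1$ if a search was made and $\|x^{k+1}-x^k\|>\Lambda_kr_k$. Otherwise set $\Lambda_{k+1}=\Lambda_k$. Increase $k$ by one and return to Step 1.

An accepted point $y$ in Step 2 may be replaced by any point of $X$ that satisfies (4.1) and has no larger residual. The proofs below allow this. The *Newton option* is to use

$$y_N=\Pi_X[x^k-V_k^{-1}H(x^k)],\qquad V_k\in\partial_BH(x^k),$$

whenever it exists and qualifies as such a replacement.

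From now on we assume that the algorithm does not stop in Step 1.

**Theorem 4.1**

*(i) The first $k$ iterations compute at most $2k$ trial points $T(\cdot,\cdot)$.*

*(ii) If $S\ne\emptyset$, then the search version is well defined and $r_k\le4^{-k}r_0$. Every accumulation point solves (1.1).*

*(iii) Under (H2), the gradient version is well defined, and every accumulation point is stationary for $\min_X\theta$.*

*Proof.* (i) Iteration $k$ computes at most $i_{k-1}+2-i_k$ trial points. The sum telescopes.

(ii) Fix $\bar x\in S$. If $\nu\ge1+\|\bar x-x^k\|/r_k$, then rounding shows that the $\nu$-th grid contains a point $y$ with

$$\|y-\bar x\|\le\frac{\sqrt n\,r_k}{2\nu}.\tag{4.2}$$

Here we used that $\Pi_X$ is nonexpansive. By continuity of $f$, the search terminates. Every iteration reduces the residual by at least a factor of four.

(iii) We use the following result [1, Proposition 2.3.3]. For a continuously differentiable function on a closed convex set, the Armijo rule along the projection arc is well defined, and every accumulation point of the resulting gradient projection method is stationary.

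The residuals decrease. If $i_k\ge1$ infinitely often, then $r_k\to0$, and every accumulation point is a solution. Otherwise the algorithm eventually coincides with that gradient projection method. □

The local analysis uses the following setting.

**Assumption 4.1** *The point $x^*\in S$ is an accumulation point of $\{x^k\}$. Either the search version is used and (C2) holds, or the gradient version is used and (H2) and (C2′) hold.*

Write $E_k=\|x^k-x^*\|$ and $D_k=\|x^{k+1}-x^k\|$. Theorem 3.1 needs $E_k=O(r_k)$, which (C2) alone does not provide. The next lemma shows that this bound holds whenever a given level fails. That is all we shall need.

**Lemma 4.1** *Under Assumption 4.1, $x^k\to x^*$. For each $i\ge1$ there is $B_i$ such that, for all large $k$ at which level $i$ fails,*

$$E_k\le B_ir_k,\qquad E_k+4^{-i-1}r_k\le\Delta_{k,i}.\tag{4.3}$$

*In the search version, the number of points examined in Step 3 is bounded, $\Lambda_k$ is eventually a constant $\Lambda$, and for all large $k$,*

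$$E_{k+1}\le\tfrac23\Lambda r_k\max_{m\ge k}2^{-i_m}.\tag{4.4}$$

*Proof.* Since $r_k$ decreases and $x^*\in S$ is an accumulation point, $r_k\to0$.

Consider first the gradient version. A step from Step 2 has $D_k\le\sqrt{r_k}$. A gradient step satisfies $\nabla\theta(x^k)^T(x^{k+1}-x^k)\le-D_k^2/\lambda$, and hence $\sigma D_k^2\le\theta(x^k)$. So $D_k\to0$.

Let (C2′) hold for $\|x-x^*\|\le\delta$. Since $r_k\to0$, late iterates avoid the shell $\delta/2\le\|x-x^*\|\le\delta$. Since $D_k\to0$, they cannot cross it. They therefore remain in the inner ball, where $E_k\le\kappa r_k$. This proves convergence, and (4.3) holds with $B_i=\kappa$.

Now consider the search version. We have $\Lambda_k\le k+1$, $i_k\le i_{k-1}+1$ and $r_k\le4^{-i_{k-1}-1}r_{k-1}$. Hence, if $i_k\ge1$,

$$D_k\le2^{i_k}\Lambda_kr_k\le2^{-i_{k-1}-1}\Lambda_kr_{k-1}.\tag{4.5}$$

Choose $\delta$ so that (C2) holds within distance $\delta$ of $x^*$ and $f$ is $L$-Lipschitz within distance $3\delta$. Let $\nu^*$ be an integer with $\nu^*\ge\max\{\kappa+1,\,2L\sqrt n\}$.

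Suppose that $i_k=0$, $E_k\le\delta$ and $k$ is large. Apply (4.2) to a solution nearest to $x^k$. It shows that the search ends with $\nu\le\nu^*$, so

$$D_k\le\sqrt n\,\nu^*r_k.\tag{4.6}$$

The right sides of (4.5) and (4.6) are summable over all $k$. Choose a large $k_0$ such that $E_{k_0}$, plus their sums from $k_0$ onward, is less than $\delta$. By induction, all later iterates satisfy $E_k<\delta$ and $\sum D_k<\infty$. Thus the sequence converges, necessarily to $x^*$, and the cost of the searches is bounded.

By (4.6), $\Lambda_k$ increases only finitely often. Once it has reached its final value $\Lambda$, every search step satisfies $D_k\le\Lambda r_k$. So (4.5) holds for all large $k$, including those with $i_k=0$. Summing it and using $r_{m+1}\le r_m/4$ gives (4.4).

Finally, if level $i$ fails at a large $k$, then $i_k\le i-1$. Therefore

$$E_k\le D_k+E_{k+1}\le\big(2^{i-1}+\tfrac23\big)\Lambda r_k.$$

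Since $\frac23+4^{-i-1}<1\le2^{i-1}$ and $\Lambda\ge1$, this proves (4.3) with $B_i=2^i\Lambda$. □

We can now prove the main result.

**Theorem 4.2** *Suppose that Assumption 4.1 and (C1) hold. Then Step 3 is executed only finitely often, and the whole sequence $\{x^k\}$ converges to $x^*$ Q-superlinearly.*

*Proof.* Let $a$ be as in (2.1). Fix $i$, and apply Theorem 3.1 with $B=B_i$ and $\varepsilon=4^{-i-1}$.

Suppose that level $i$ fails infinitely often. Its counter then runs through all positive integers, so infinitely many of these failures occur with the parameter $\pi_{j(a)}$. At a sufficiently late one, (2.1) and the first inequality of (4.3) give (3.6). Then (3.7) and the second inequality of (4.3) give (4.1). This contradicts the failure.

Thus each level fails only finitely often. If $i_{k-1}\ge i-1$ and level $i$ does not fail at iteration $k$, then $i_k\ge i$. Induction on $i$ gives $i_k\to\infty$. In particular, Step 3 is eventually not reached, and $r_{k+1}=o(r_k)$.

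In the gradient version, $E_{k+1}\le\kappa r_{k+1}=o(r_k)$. In the search version, $E_{k+1}=o(r_k)$ by (4.4). Since $r_k\le LE_k$, both versions satisfy $E_{k+1}=o(E_k)$. □

In particular, the rates of [24, Theorem 4.2] are retained.

**Corollary 4.1** *Let an accumulation point $x^*\in S$ be BD-regular, and let $H$ be semismooth at $x^*$. Assume (H2) if the gradient version is used. Then $x^k\to x^*$ Q-superlinearly. If $H$ is strongly semismooth at $x^*$ and the Newton option is used, the convergence is Q-quadratic.*

*Proof.* Condition (C1) holds, and Lemma 2.1 gives (C2′). So Theorem 4.2 applies.

Under strong semismoothness, Lemma 2.1 and the nonexpansiveness of $\Pi_X$ give

$$\|y_N-x^*\|=O(E_k^2),\qquad\|y_N-x^k\|=O(r_k).$$

Since $i_k\to\infty$ and $r_k\to0$, the point $y_N$ eventually satisfies the step bound in (4.1). Hence $r_{k+1}\le f(y_N)=O(E_k^2)$. Now use (C2′). □

Directional differentiability can itself be weakened. The cone that approximates $f$ may change from scale to scale, and at a sparse set of scales there need be no such cone.

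**Theorem 4.3** *Suppose that the search version is used and that an accumulation point $x^*\in S$ satisfies (C2) and (C3). Then $x^k\to x^*$ R-superlinearly. More precisely, $r_k\le\varepsilon$ and $E_k\le\varepsilon$ are reached after $o(\log(1/\varepsilon))$ evaluations of $f$ and linear systems, as $\varepsilon\to0$.*

*Proof.* Fix $i\ge1$. For each level $m\le i$, apply Theorem 3.1 with $B=B_m$ and tolerance $4^{-m-1}$. Take $N,R,\gamma,\bar r$ that serve all these levels.

Fix an integer $W\ge2$ and put $t_w=2^{-wW}t_0$. For $w\ge1$, let *window* $w$ be the set of indices $k$ with

$$2^{-W}t_w/R<r_k\le t_w/R.$$

These indices are consecutive, and there are at most $W$ of them. Call the window *good* if $\beta(t_w)\le\gamma2^{-W}/R$. By (C3), only $o(J)$ of the first $J$ windows are not good.

Consider a good window with $w$ large. By Lemma 2.3(i), the single function $a=a_{t_w}$ satisfies the last inequality of (3.6) at every iterate of the window. As in the proof of Theorem 4.2, a level $m\le i$ cannot fail there with the parameter that Theorem 3.1 assigns to $a$. Its counter takes consecutive values at successive failures. So it fails fewer than $2^{N+1}$ times in the window.

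If no level $m\le i$ fails at iteration $k$, then $i_k\ge\min\{i,\,i_{k-1}+1\}$. Thus $i$ consecutive iterations without such a failure end with $i_k\ge i$. The number of iterations in the window with $i_k<i$ is therefore at most

$$K_i=i\,(1+i\,2^{N+1}),$$

which does not depend on $W$. Each remaining iteration reduces the residual by the factor $2^{-(2i+2)}$ or better. There are at most $1+W/(2i+2)$ of these.

Let $k(\varepsilon)$ be the first index with $r_k\le\varepsilon$. Summing over the windows gives

$$\limsup_{\varepsilon\to0}\frac{k(\varepsilon)}{\log_2(1/\varepsilon)}\le\frac{K_i+1}{W}+\frac1{2i+2}.$$

Let $W\to\infty$ and then $i\to\infty$. We obtain $k(\varepsilon)=o(\log(1/\varepsilon))$, which means $r_k^{1/k}\to0$. By (4.4), also $E_k^{1/k}\to0$.

By Theorem 4.1(i) and Lemma 4.1, the first $k$ iterations use $O(k)$ evaluations and linear systems. □

By Lemma 2.3(ii), this theorem also covers maps that satisfy (1.3) without being directionally differentiable.

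## 5. Mixed complementarity problems

Let $F$ be locally Lipschitz. The MCP (1.2) is equivalent to (1.1) with

$$H(x)=x-\Pi_X[x-F(x)].\tag{5.1}$$

If $F$ is directionally differentiable at a solution $x^*$, then so is $H$, by the chain rule for Lipschitz maps. Under the error bound (C2), Theorem 4.2 therefore applies to the search version. It needs no semismoothness of $F$, no monotonicity, no strict complementarity and no local uniqueness. For continuously differentiable $F$, the reformulation in [24, Section 5] satisfies (H2), so the gradient version is also available.

For almost all data, no assumption beyond Lipschitz continuity is needed.

**Theorem 5.1** *Let $X$ be bounded and $F$ locally Lipschitz. For almost every $q\in\mathbb R^n$, the following holds for the MCP with mapping $F+q$ and the reformulation (5.1). From every $x^0\in X$, the search version either stops at a solution or converges to one Q-superlinearly, with finitely many searches.*

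*Proof.* A solution exists [9, Corollary 2.2.5]. By Theorem 4.1(ii) and compactness, an infinite sequence of iterates has an accumulation point in $S$. It suffices to verify (C1) and (C2′) at all solutions for almost every $q$.

Fix one of the finitely many faces of $X$, and let $\mathcal I$ be its set of free coordinates. On its relative interior, $F_{\mathcal I}$ is a locally Lipschitz map between spaces of dimension $|\mathcal I|$. Consider the points where this map is not differentiable or has a singular Jacobian. Their image is a null set, by Rademacher's theorem and the area formula [6]. For $i\notin\mathcal I$, the image of the face under $(F_{\mathcal I},F_i)$ is a null set in dimension $|\mathcal I|+1$.

A solution $x^*$ in the relative interior of this face has $F_{\mathcal I}(x^*)=-q_{\mathcal I}$. So, for $q$ outside a null set, every such solution has two properties:

- the restriction of $F_{\mathcal I}$ to the face has a nonsingular Jacobian $J$ at $x^*$;
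- $F_i(x^*)+q_i\ne0$ for $i\notin\mathcal I$.

For $x\in X$ near $x^*$, it follows that $H_i(x)=x_i-x_i^*$ when $i\notin\mathcal I$, and $H_i(x)=F_i(x)+q_i$ when $i\in\mathcal I$. Thus

$$g(h)=\|Jh_{\mathcal I}\|+o(\|h_{\mathcal I}\|),$$

which gives (C1). With $h=x-x^*$, we also have $\|(I-P)h\|\le f(x)$ and, for some constant $C$,

$$\|Ph\|\le Cg(h)\le C\big(f(x)+L\|(I-P)h\|\big)\le C(1+L)f(x).$$

This gives (C2′). □

The solutions in Theorem 5.1 are nondegenerate, and there a simpler difference scheme would also give the local rate. The extrapolation in (3.1) is needed for the kinks and nonisolated solutions allowed in Theorem 4.2.

We finally show that the limit zero in (C3) cannot be replaced by any positive bound. The construction is a resisting oracle in the sense of [18]. Consider a deterministic method on $\mathbb R$ that selects points $z_0,z_1,\dots$, among them its iterates. Each selection may use the germs of $F$ at the earlier points, and hence all derivatives there.

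**Proposition 5.1** *For every such method and every $\delta\in(0,1)$ there is $F:\mathbb R\to\mathbb R$ with a unique zero $x^*$ such that $x\mapsto F(x)-x$ is $\delta$-Lipschitz, $F$ is smooth away from $x^*$, and*

$$|z_k-x^*|\ge(\delta/8)^{k+1}\qquad\forall\,k\ge0.$$

*For $H=F$ and $X=\mathbb R$, conditions (H2), (C2′) and BD-regularity hold, and $\beta(t)\le2\delta$ for all $t$.*

*Proof.* Take a smooth function $\chi$ supported in $(-1,1)$, equal to $1$ on $[-\frac12,\frac12]$, with $|\chi'|\le4$. Put $\alpha=\delta/4$ and $\ell_k=(\alpha/2)^k$. For signs $\sigma_k=\pm1$, define

$$m_0=0,\qquad m_{k+1}=m_k+\sigma_k\alpha\ell_k,\qquad J_k=[m_k-\ell_k,\,m_k+\ell_k],$$

$$F(x)=x-\sum_{k\ge0}\sigma_k\alpha\ell_k\,\chi\Big(\frac{x-m_k}{\ell_k}\Big).$$

The interval $J_{k+1}$ lies in the middle half of $J_k$. So the derivatives of the terms vanish outside the disjoint sets $J_k\setminus J_{k+1}$, and the sum is $\delta$-Lipschitz. The point $x^*=\lim m_k$ is the unique zero of $F$. Away from $x^*$, the sum is locally finite.

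Choose the signs inductively. Once $z_k$ has been selected, set $\sigma_k=-1$ if $z_k\ge m_k$, and $\sigma_k=1$ otherwise. Then $\operatorname{dist}(z_k,J_{k+1})\ge\ell_{k+1}$. The germ of $F$ at $z_k$ depends only on $\sigma_0,\dots,\sigma_k$, so the construction is consistent. Since $x^*\in J_{k+1}$, the lower bound follows.

All difference quotients of $F$ lie in $[1-\delta,1+\delta]$. This gives BD-regularity, (C2′) and $\beta\le2\delta$. Finally, $\theta'(x^*)=0$, and $\theta'=FF'$ tends to zero at $x^*$. This gives (H2). □

## 6. Conclusions

For locally Lipschitz equations on a box, directional differentiability at the solution and a local error bound suffice for Q-superlinear convergence of a feasible method at bounded average cost per iteration. Semismoothness, BD-regularity and local uniqueness can all be dropped. Homogeneity on average over scales still gives R-superlinear convergence, while a fixed lack of homogeneity, however small, can rule it out for deterministic methods.

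These results assume exact arithmetic and give no bound on when fast convergence begins. The enumeration of parameters may be slow, and a grid search can cost exponentially many evaluations in $n$. No numerical experiments were made. Finding a practical rule for choosing the rays remains open.

## References

[1] D.P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[2] J.V. Burke, A.S. Lewis and M.L. Overton, "A robust gradient sampling algorithm for nonsmooth, nonconvex optimization", *SIAM J. Optim.* 15 (2005), 751–779.

[3] V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems", arXiv:2201.04611.

[4] L. Chen, D. Sun and W. Zhang, "Two typical implementable semismooth* Newton methods for generalized equations are G-semismooth Newton methods", arXiv:2407.14215.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

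[6] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[7] F. Facchinei, A. Fischer and M. Herrich, "An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions", *Math. Program.* 146 (2014), 1–36.

[8] F. Facchinei, A. Fischer and C. Kanzow, "On the accurate identification of active constraints", *SIAM J. Optim.* 9 (1998), 14–32.

[9] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[10] A. Fischer, M. Herrich, A.F. Izmailov and M.V. Solodov, "Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions", *Comput. Optim. Appl.* 63 (2016), 425–459.

[11] H. Gfrerer and J.V. Outrata, "On a semismooth* Newton method for solving generalized equations", *SIAM J. Optim.* 31 (2021), 489–517.

[12] E.M. Gold, "Language identification in the limit", *Information and Control* 10 (1967), 447–474.

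[13] M.S. Gowda, "Inverse and implicit function theorems for H-differentiable and semismooth functions", *Optim. Methods Softw.* 19 (2004), 443–461.

[14] C.-M. Ip and J. Kyparisis, "Local convergence of quasi-Newton methods for B-differentiable equations", *Math. Program.* 56 (1992), 71–89.

[15] C. Kanzow, N. Yamashita and M. Fukushima, "Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints", *J. Comput. Appl. Math.* 172 (2004), 375–397.

[16] B. Kummer, "Newton's method for non-differentiable functions", in *Advances in Mathematical Optimization*, Akademie-Verlag, 1988, 114–125.

[17] C.-p. Lee and S.J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions", arXiv:2602.10470.

[18] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

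[19] J.-S. Pang and L. Qi, "Nonsmooth equations: motivation and algorithms", *SIAM J. Optim.* 3 (1993), 443–465.

[20] F.A. Potra, L. Qi and D. Sun, "Secant methods for semismooth equations", *Numer. Math.* 80 (1998), 305–324.

[21] L. Qi, "Convergence analysis of some algorithms for solving nonsmooth equations", *Math. Oper. Res.* 18 (1993), 227–244.

[22] L. Qi and J. Sun, "A nonsmooth version of Newton's method", *Math. Program.* 58 (1993), 353–367.

[23] A. Shapiro, "On concepts of directional differentiability", *J. Optim. Theory Appl.* 66 (1990), 477–487.

[24] D. Sun, R.S. Womersley and H. Qi, "A feasible semismooth asymptotically Newton method for mixed complementarity problems", *Math. Program.* 94 (2002), 167–187.
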